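# MATCHING THE SCORE MAKES A MARKOV CHAIN MIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Neural Markov chain Monte Carlo (MCMC) can be trained by bounding the Fisher divergence ε between each proposal and the target. The existing guarantee needs ε to be so small, at every state, that one step is nearly an independent sample. In this work, we ask what a Fisher bound of arbitrary size guarantees. We prove that 1/ε acts as a step size. On an $m$-strongly log-concave target, the worst-case mixing time of a rejection-free kernel is $\Theta((\epsilon/m)\log(\epsilon/m))$ for large $\epsilon/m$, in every dimension. The upper bound extends to multimodal targets, independently of the number and separation of the modes. It tolerates a rejection rate of order $m/\epsilon$, and no more. If the divergence is instead measured on the accepted moves, any positive acceptance rate suffices. These bounds come from one inequality, which also bounds the sampling error by losses averaged over the chain's own run, with no assumption on the network at unvisited states.

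## 1 INTRODUCTION

Sampling from an unnormalized distribution with separated modes is difficult for local MCMC methods. Neural proposals can jump between modes, and the involutive construction keeps the target invariant (Neklyudov et al., 2020). Invariance, however, does not say whether a trained chain converges, or how fast.

Anonymous (2027) addresses this with constrained involutive MCMC (CI-MCMC). Its distinctive constraint asks that the score of each proposal match the score of the target up to a Fisher divergence ε. The accompanying theorem requires $\epsilon<m$, where $m$ is the curvature of the modes. This is restrictive, because the Fisher divergence adds over independent coordinates: a fixed error per coordinate gives $\epsilon\asymp d$. The theorem also assumes that constraints enforced at finitely many points hold everywhere.

This work asks whether a *large* Fisher bound, holding only *where the chain goes*, still forces convergence. It does. A slow chain has an almost invariant set, so its moves must fade out quickly at the boundary of that set. If the boundary cuts through a mode, this fading costs Fisher divergence. We turn this observation into an error bound in terms of run averages (Theorem 1), deduce a spectral gap and a mixing time (Theorem 2), and show that the dependence on ε is optimal (Theorem 3).

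## 2 BACKGROUND

The target $p$ is a positive $C^1$ density on $\mathbb R^d$. We use one symbol for a density and its measure, and $\|\mu-\nu\|_{\rm TV}=\sup_B|\mu(B)-\nu(B)|$. The letters $c,C$ denote positive universal constants.

### 2.1 Involutive MCMC

An involutive kernel with marginal proposal density $q(y|x)$ has the form

$$t(x,dy)=a(y|x)\,dy+(1-\mathrm{acc}(x))\,\delta_x(dy),\qquad \mathrm{acc}(x)=\int a(y|x)\,dy .$$

The *accepted density* $a$ satisfies $a\le q$ and $p(x)a(y|x)=p(y)a(x|y)$ almost everywhere. We use no other property of $t$. Metropolis–Hastings (MH) kernels, which include the CI-MCMC architecture, have $a=\alpha q$, with

$$\alpha(x,y)=\min\Big\{1,\frac{p(y)q(x|y)}{p(x)q(y|x)}\Big\}.$$

### 2.2 Constrained Neural Proposals

For a probability or sub-probability density $\nu$, the Fisher divergence is $\mathrm F(\nu\|p)=\int\|\nabla\log(\nu/p)\|^2d\nu$. It is convex in $\nu$. Given a reference distribution $\hat p$, CI-MCMC imposes

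$$\mathrm F(q(\cdot|x)\|p)\le\epsilon,\qquad \mathrm{KL}(\hat p\|q(\cdot|x))\le\kappa,\qquad \mathrm{acc}(x)\ge\delta. \tag{1}$$

Suppose $p$ is $m$-strongly log-concave on disjoint open convex cells of total mass $1-\eta$, and $\hat p$ has $\ell^1$ error $\tau$ on the cell masses. Anonymous (2027) proves uniform ergodicity when (1) holds for all $x$ and

$$2(1-\delta)+\sqrt{2\kappa}+\tau+\sqrt{\epsilon/m}+2\eta<1. \tag{2}$$

## 3 WHAT THE FISHER CONSTRAINT GUARANTEES

We attach three losses to a state $x$, one for each constraint in (1). Each has a *proposal version*, in which $\tilde q=q$, and an *accepted version*, in which $\tilde q=a$. Theorems 1 and 2 hold for both.

### 3.1 The shape of the target

The first loss is

$$\epsilon(x)=\mathrm F(\tilde q(\cdot|x)\,\|\,p).$$

Its proposal version is the divergence in (1). For an MH kernel with positive, jointly $C^1$ proposal, $a(y|x)/p(y)$ is the minimum of $q(y|x)/p(y)$ and $q(x|y)/p(x)$. The accepted version is therefore

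$$\epsilon(x)=\mathbb E_{y\sim q(\cdot|x)}\big[\alpha(x,y)\|S(x,y)\|^2\big],\qquad S=\begin{cases}\nabla_y\log q(y|x)-\nabla\log p(y),&\alpha=1,\\ \nabla_y\log q(x|y),&\alpha<1.\end{cases} \tag{3}$$

Neither version involves the normalizing constant.

### 3.2 Moving between the modes

Fix disjoint open cells $U_1,\dots,U_M$. Write $w_j=p(U_j)$, $p_j=p(\cdot|U_j)$ and $\eta=1-\sum_jw_j$. For a level $\beta\in(0,1]$, the second loss is

$$\xi(x)=\sum_j\big(\beta w_j-\tilde q(U_j|x)\big)_+ .$$

It concerns only the mass sent to each cell, so proposals from different states may be mutually singular. The coverage constraint in (1) is stronger. By data processing, it gives $q(U_j|x)\ge\hat w_je^{-(\kappa+1)/\hat w_j}$ whenever $\hat w_j=\hat p(U_j)>0$. With the single cell $\mathbb R^d$ and $\beta=1$, the proposal version has $\xi=\eta=0$.

### 3.3 Acceptance

For a level $\delta\in(0,1]$, the third loss is

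$$\lambda(x)=\max\Big\{\int(\tilde q-a)(y|x)\,dy,\ \ \delta-\mathrm{acc}(x)\Big\}.$$

In the proposal version we take $\delta=1$, and $\lambda(x)$ is the rejection probability. In the accepted version $\lambda(x)=(\delta-\mathrm{acc}(x))_+$, which vanishes wherever the acceptance constraint in (1) holds.

### 3.4 The Final Bounds

Let $\nu^+(A)=\liminf_{\omega\downarrow0}\omega^{-1}\nu(\{\mathrm{dist}(\cdot,A)<\omega\}\setminus A)$ be the boundary measure of $A$. We assume:

- **A1 (Regularity)** The density $\tilde q(y|x)$ is jointly measurable and weakly differentiable in $y$.
- **A2 (Local isoperimetry)** There is $h>0$ with $p_j^+(A)\ge h\min\{p_j(A),1-p_j(A)\}$ for all $j$ and all Borel sets $A$.

No continuity in $x$ is required. We call $p$ *locally $m$-log-concave* if the cells are convex and $-\nabla^2\log p\succeq mI$ on each of them. In that case A2 holds with $h=\sqrt{2m/\pi}$ (Bakry & Ledoux, 1996).

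Start the chain from $\mu_0$ and stop it at an independent geometric time on $\{0,1,\dots\}$ with mean $n$. Let $\mu$ be the law of the final state. The *run averages* $\bar\epsilon,\bar\xi,\bar\lambda$ are the expectations of the three losses under $\mu$.

**Theorem 1.** *Under A1 and A2,*

$$\|\mu-p\|_{\rm TV}\ \le\ \eta+\frac{\bar\xi}{\beta}+\frac{10}{\beta\delta}\Big(1+\frac{\sqrt{\bar\epsilon}}{h}\Big)\sqrt{\bar\lambda+\frac{\mathrm{KL}(\mu_0\|p)}{4n}} .$$

The losses are averaged under the law of the sampler, so no generalization assumption is needed. Uniform bounds on the losses give geometric convergence.

**Theorem 2.** *Let A1 and A2 hold with $\eta\le1/4$. Suppose that $\epsilon(x)\le\epsilon$, $\xi(x)=0$ and $\lambda(x)\le\gamma/2$ for all $x$, where*

$$\gamma=\Big(\frac{\beta\delta}{40\,(1+\sqrt\epsilon/h)}\Big)^2 .$$

*(i) For all $\varphi\in L^2(p)$, we have $\mathrm{Var}_p(t\varphi)\le(1-\gamma/2)\,\mathrm{Var}_p(\varphi)$.*

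*(ii) Suppose $p$ is locally $m$-log-concave and $h=\sqrt{2m/\pi}$. Put $R=2+\epsilon/m$. Then*

$$\sup_x\|t^n(x,\cdot)-p\|_{\rm TV}\le2^{-\lfloor n/n_*\rfloor}\quad\text{for some}\quad n_*\le\frac{CR}{\beta^2\delta^2}\Big(\log R+\frac1\beta\Big).$$

Proofs are in Appendix A. The chain need not be lazy, which matters because training for large jumps favors negative eigenvalues. For fixed $\beta,\delta$ and $\epsilon/m\asymp d$, the mixing time is $O(d\log d)$, while (2) does not apply.

In the proposal version, Theorem 2 asks for a small rejection rate, so it does not cover every case of (2). Section 6 shows that this requirement is unavoidable for large ε. In the accepted version, every acceptance level $\delta>0$ is allowed.

## 4 ALGORITHM

**Training.** The loss (3) and the masses $a(U_j|x)$ are expectations over proposals. They can therefore replace the first two constraints of (1) in primal-dual training.

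**Inference.** The accepted run averages can be estimated by averaging independent repetitions of the following steps.

1. Run the chain for a geometric time to obtain $x$.
2. Draw $y_1,\dots,y_V\sim q(\cdot|x)$ and set $\alpha_i=\alpha(x,y_i)$.
3. Record $\frac1V\sum_i\alpha_i\|S(x,y_i)\|^2$, $\ \sum_j(\beta w_j-\frac1V\sum_i\alpha_i1_{U_j}(y_i))_+$ and $(\delta-\frac1V\sum_i\alpha_i)_+$.

The first record is unbiased for $\bar\epsilon$. By Jensen's inequality, the others overestimate $\bar\xi$ and $\bar\lambda$ in expectation. Bounds on $h$, $\eta$, the $w_j$ and the initial divergence must be supplied separately.

## 5 RELATED WORK

**Classical samplers.** The standard route from isoperimetry to mixing shows that nearby states have overlapping transitions (Lovász, 1999; Andrieu et al., 2024). This requires regularity in the starting point, on a set of large target mass. We use regularity in the end point, averaged along the run. Recent results for general MH kernels transfer a gap or a contraction from the proposal (Kim & Rao, 2026; Daeijavad & Asoodeh, 2026). We assume neither. Our passage from small sets to mixing times is the spectral profile method of Goel et al. (2006).

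**Time averages.** Entropy dissipation makes a time-averaged law almost stationary. Balasubramanian et al. (2022) use this for Langevin dynamics, Cheng et al. (2023) for mixing within modes, and Liu et al. (2024) for reversible chains. Lemma 3 is this known argument. The new step is Lemma 1, which converts almost-stationarity for an arbitrary kernel into Euclidean smoothness. Its smoothing operator is a conditional value-at-risk (Rockafellar & Uryasev, 2000).

**Learned samplers and certificates.** The closest work is Anonymous (2027), from which we take the three constraints and the cell decomposition. Hu (2026) certifies spectral gaps of learned independence samplers. Biswas et al. (2019) estimate total variation bounds from a coupling of two chains, which Theorem 1 does not require.

## 6 WORST-CASE EXAMPLES

Here all losses are in their proposal version.

**Theorem 3.** *Let $p$ be any target and $A$ a closed set with $0<p(A)<1$ and*

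$$s=\frac{p^+(A)}{\min\{p(A),1-p(A)\}}\in(0,\infty).$$

*For arbitrarily large ε, there are MH kernels with $\sup_x\mathrm F(q(\cdot|x)\|p)\le\epsilon$ of each of the following kinds.*

*(a) The kernel never rejects, and its spectral gap is at most $5s^2/\epsilon$.*

*(b) The kernel rejects with probability at most $160s^2/\epsilon$ at every state, and it is reducible. It has an invariant law $\mu\le2p$ with $\|\mu-p\|_{\rm TV}\ge c\sqrt{\bar\epsilon\bar\lambda}/s$.*

*(c) If $p$ is standard Gaussian, the kernel never rejects and needs $c\,\epsilon\log\epsilon$ steps to mix from some state.*

The proof is in Appendix B.

### 6.1 One mode

The infimum of $s$ is the Cheeger constant $h$ of $p$. For *every* target with $h>0$, both the gap and the tolerated rejection rate in Theorem 2 thus have the optimal order $h^2/\epsilon$. Part (b) also shows that the term $\sqrt{\bar\epsilon\bar\lambda}/h$ in Theorem 1 is needed. Part (c), after rescaling, shows that $R\log R$ is optimal.

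### 6.2 Two modes

Let $p=\frac12\mathcal N(-L,1)+\frac12\mathcal N(L,1)$ with $L$ large, and take the cells $\{x<-1\}$ and $\{x>1\}$. For $\beta<1/4$, let $z$ be the upper $\beta$-quantile of $\mathcal N(0,1)$, and set $A=(-\infty,z-L]\cup[z+L,\infty)$. Then $s\le C\beta\sqrt{\log(1/\beta)}$.

The proposals constructed for (a) and (b) approach mixtures of $p(\cdot|A)$ and $p(\cdot|A^c)$, uniformly in total variation. They therefore have $\xi=0$ at level $\beta$. Hence the factor $\beta^2$ in $\gamma$ is optimal up to a logarithm.

## 7 CONCLUSION

A Fisher bound of any size forces mixing within modes, at a rate determined by isoperimetry, provided rejections are rare or the bound is placed on the accepted moves. Coverage is needed only for the masses of the modes, and for an error bound the losses need only be controlled along the run. We have not optimized the constants or the dependence on $\delta$, and we have not tested the loss (3) experimentally.

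## REFERENCES

C. Andrieu, A. Lee, S. Power, and A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.*, 2024.

Anonymous. Learning to sample from multimodal distributions. Submitted to ICLR, 2027.

D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 1996.

K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim, and S. Zhang. Towards a theory of non-log-concave sampling. *COLT*, 2022.

N. Biswas, P. E. Jacob, and P. Vanetti. Estimating convergence of Markov chains with L-lag couplings. *NeurIPS*, 2019.

S. G. Bobkov and C. Houdré. Some connections between isoperimetric and Sobolev-type inequalities. *Mem. Amer. Math. Soc.*, 1997.

X. Cheng, B. Wang, J. Zhang, and Y. Zhu. Fast conditional mixing of MCMC algorithms for non-log-concave distributions. *NeurIPS*, 2023.

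A. Daeijavad and S. Asoodeh. Local and global contraction principles for MCMC mixing. arXiv:2606.03033, 2026.

S. Goel, R. Montenegro, and P. Tetali. Mixing time bounds via the spectral profile. *Electron. J. Probab.*, 2006.

J. Hu. Self-certifying transport MCMC via dual spectral-gap certificates. arXiv:2605.30722, 2026.

M. Kim and V. Rao. Spectral gap inheritance for Metropolis-Hastings with reversible proposals. arXiv:2611.02381, 2026.

K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D. X. Wu. Locally stationary distributions. *FOCS*, 2024.

L. Lovász. Hit-and-run mixes fast. *Math. Program.*, 1999.

K. Neklyudov, M. Welling, E. Egorov, and D. Vetrov. Involutive MCMC: a unifying framework. *ICML*, 2020.

G. O. Roberts and J. S. Rosenthal. General state space Markov chains and MCMC algorithms. *Probab. Surv.*, 2004.

R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *J. Risk*, 2000.

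## A FISHER BOUNDS YIELD MIXING

We use one classical fact. If $p_j^+(A)\ge J(p_j(A))$ for all $A$, with $J\ge0$ continuous, then the coarea inequality (Bobkov & Houdré, 1997) gives

$$\int\|\nabla G\|\,dp_j\ge\int J\big(p_j(G>z)\big)\,dz .$$

This extends to $G\in W^{1,1}(p_j)$ by smooth approximation and Fatou's lemma. Under A2, it yields

$$\inf_{b\in\mathbb R}\int|G-b|\,dp_j\le\frac1h\int\|\nabla G\|\,dp_j. \tag{4}$$

For locally $m$-log-concave targets we may take $J=\sqrt m\,I$, where $I=\Phi'\circ\Phi^{-1}$ is the concave Gaussian profile (Bakry & Ledoux, 1996). For $u\le1/2$, put $h(u)=\sqrt m\,I(u)/u$. Then $h(u)\ge\sqrt{2m/\pi}$ and $h(u)\ge c\sqrt{m\log(1/u)}$, and

$$p_j(G>b)\le u\quad\Longrightarrow\quad\int(G-b)_+\,dp_j\le\frac1{h(u)}\int\|\nabla G\|\,dp_j. \tag{5}$$

**Setting.** Unmarked integrals and norms are with respect to $p$ or $p\otimes p$. To treat $t$ and $t^2$ together, let $K$ be any $p$-reversible Markov kernel. Let $0\le k\le\ell$ satisfy

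$$k(x,y)\,p(dy)\le K(x,dy),\qquad\int\ell(x,y)\,p(dy)\le1,$$

with $\ell$ weakly differentiable in $y$. Put $\iota(y)=\int k(x,y)\,p(dx)$, so that $\iota\le1$ almost everywhere. Define

$$\epsilon(x)=\int\frac{\|\nabla\ell(x,\cdot)\|^2}{\ell(x,\cdot)},\qquad\xi(x)=\sum_j\Big(\beta w_j-\int_{U_j}\ell(x,\cdot)\Big)_+,$$

$$\lambda(x)=\max\Big\{\int(\ell-k)(x,\cdot),\ \delta-\iota(x)\Big\}.$$

For $K=t$, $k=a(y|x)/p(y)$ and $\ell=\tilde q(y|x)/p(y)$, symmetry gives $\iota=\mathrm{acc}$ almost everywhere. These are then the losses of Section 3.

Let $\mathcal E(\varphi)=\frac12\iint(\varphi(x)-\varphi(y))^2\,p(dx)K(x,dy)$. Fix $f\ge0$ with $\int f=1$. Write $\epsilon_f=\int f\epsilon$, define $\xi_f$ and $\lambda_f$ likewise, and set

$$\varphi=\sqrt f,\qquad D=\mathcal E(\varphi),\qquad\Delta=D+\lambda_f .$$

We assume $\epsilon_f<\infty$. Since $K$ is reversible,

$$\iint(\varphi(x)-\varphi(y))_+^2\,k\le D,\qquad\iint(\varphi(y)-\varphi(x))_+^2\,k\le D. \tag{6}$$

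We repeatedly use $(u-v)_+\le2\sqrt u\,(\sqrt u-\sqrt v)_+$.

**Lemma 1** (Smoothing). *There is a nonnegative $G\in W^{1,1}(p)$ with*

$$\int(f-G)_+\le\frac{3\sqrt\Delta}\delta,\qquad\int(G-f)_+\le\frac{4\sqrt\Delta}\delta,\qquad\int\|\nabla G\|\le\frac{10\sqrt{\epsilon_f\Delta}}\delta .$$

*Proof. Step 1: average the largest incoming values.* For $z\ge0$, define

$$g_z(y)=\int_{f(x)>z}\ell(x,y)\,p(dx),\qquad G=\frac2\delta\int_0^\infty\min\{g_z,\delta/2\}\,dz .$$

By Fubini and Cauchy–Schwarz, $\int_0^\infty\|g_z\|_{W^{1,1}(p)}\,dz\le1+\sqrt{\epsilon_f}$. Hence $G\in W^{1,1}(p)$, and we may differentiate under the integrals.

Let $\theta(y)=\inf\{z>0:g_z(y)<\delta/2\}$. Then $G\ge\theta$, so $\theta$ is finite almost everywhere. Monotone convergence gives $g_{\theta(y)}(y)\le\delta/2$.

*Step 2: $\theta$ is rarely far below $f$.* Put $e=(\varphi-\sqrt\theta)_+$. Since $k\le\ell$,

$$\int_{f(x)\le\theta(y)}k(x,y)\,p(dx)\ \ge\ \iota(y)-\frac\delta2\ \ge\ \frac12\max\{\iota(y),\delta\}-\lambda(y).$$

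On the domain of integration, $(\varphi(y)-\varphi(x))_+\ge e(y)$. Multiply by $e(y)^2$, integrate over $y$, and use (6) and $e^2\le f$. This gives

$$\int\max\{\iota,\delta\}\,e^2\le2\Delta. \tag{7}$$

*Step 3: $G$ is close to $f$.* By $G\ge\theta$ and (7),

$$\int(f-G)_+\le2\int\varphi e\le2\sqrt{2\Delta/\delta}\le3\sqrt\Delta/\delta .$$

Splitting the integral that defines $G(y)$ at $z=f(y)$ gives

$$G(y)\le f(y)+\frac2\delta\int(f(x)-f(y))_+\,\ell(x,y)\,p(dx).$$

Writing $\ell=k+(\ell-k)$ shows that $\iint(\varphi(x)-\varphi(y))_+^2\,\ell\le D+\lambda_f=\Delta$. Since $\iint f(x)\ell\le1$, Cauchy–Schwarz gives $\int(G-f)_+\le4\sqrt\Delta/\delta$.

*Step 4: the gradient.* We have $\nabla\min\{g_z,\delta/2\}=1_{\{g_z<\delta/2\}}\nabla g_z$, so only levels $z\ge\theta(y)$ contribute at $y$. Therefore

$$\int\|\nabla G\|\le\frac2\delta\iint(f(x)-\theta(y))_+\|\nabla_y\ell\|\le\frac2\delta\sqrt{\epsilon_fW},$$

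where, with $0/0=0$,

$$W=\iint\frac{(f(x)-\theta(y))_+^2}{f(x)}\,\ell .$$

Against $\ell-k$, bound the fraction by $f(x)$. Against $k$, bound it by $4[(\varphi(x)-\varphi(y))_++e(y)]^2$. By (6), (7) and Minkowski's inequality,

$$W\le\lambda_f+4\big(\sqrt D+\sqrt{2\Delta}\big)^2\le4(1+\sqrt2)^2\Delta\le25\Delta .\qquad\square$$

**Lemma 2** (From cells to the whole space). *For any $b_1,\dots,b_M\ge0$,*

$$\beta\int\Big((1-\eta)f-\sum_jw_jb_j\Big)_+\le\xi_f+3\sqrt\Delta+\sum_j\int_{U_j}(f-b_j)_+ .$$

*Proof. Step 1: insert the moves.* The left side is at most $\int\sum_j\beta w_j(f-b_j)_+$. By the definition of $\xi$ and $(f-b_j)_+\le f$, this is at most

$$\xi_f+\sum_j\iint_{y\in U_j}(f(x)-b_j)_+\,\ell .$$

*Step 2: pass from $x$ to $y$.* The part $\ell-k$ contributes at most $\lambda_f$. Against $k$, use

$$(f(x)-b_j)_+\le(f(x)-f(y))_++(f(y)-b_j)_+ .$$

The first term contributes at most $2\sqrt D$, by (6). The second contributes at most $\sum_j\int_{U_j}(f-b_j)_+$, since $\iota\le1$. Finally, $\lambda_f\le1$ gives $\lambda_f+2\sqrt D\le3\sqrt\Delta$. □

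**Corollary 1** (Main inequality). *Under A2,*

$$\|fp-p\|_{\rm TV}\le\eta+\frac{\xi_f}\beta+\frac{10}{\beta\delta}\Big(1+\frac{\sqrt{\epsilon_f}}h\Big)\sqrt\Delta .$$

*Proof.* Take $b_j=\int f\,dp_j$ in Lemma 2. Then $\sum_jw_jb_j\le1$, so the left side is at least

$$\beta\int\big[(f-1)_+-\eta f\big]=\beta\big(\|fp-p\|_{\rm TV}-\eta\big).$$

For every $b$, we have $\int(f-b_j)_+\,dp_j=\frac12\int|f-b_j|\,dp_j\le\int|f-b|\,dp_j$. By (4) and Lemma 1,

$$\sum_j\int_{U_j}(f-b_j)_+\le\int|f-G|+\frac1h\int\|\nabla G\|\le\Big(7+\frac{10\sqrt{\epsilon_f}}h\Big)\frac{\sqrt\Delta}\delta .\qquad\square$$

**Lemma 3** (Entropy dissipation). *If $K=t$ and $f=d\mu/dp$, then $D\le\mathrm{KL}(\mu_0\|p)/(4n)$.*

*Proof.* Let $f_0=d\mu_0/dp$. Reversibility and the geometric stopping rule give $n(f-tf)=f_0-f$. Let $\phi_L$ be $\log f$ clipped to $[-L,L]$. Then

$$\frac n2\iint(f(x)-f(y))(\phi_L(x)-\phi_L(y))\,p(dx)t(x,dy)=\int f_0\phi_L-\int f\phi_L .$$

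The variational formula for relative entropy gives $\int f_0\phi_L\le\mathrm{KL}(\mu_0\|p)+\log(1+e^{-L})$. Since $f\phi_L\ge-1$, Fatou's lemma gives $\liminf_L\int f\phi_L\ge\int f\log f\ge0$. On the left, apply Fatou's lemma and $(u-v)(\log u-\log v)\ge4(\sqrt u-\sqrt v)^2$. □

*Proof of Theorem 1.* We may assume that $\bar\epsilon$ and $\mathrm{KL}(\mu_0\|p)$ are finite. Apply Corollary 1 to $f=d\mu/dp$, and bound $D$ by Lemma 3. □

*Proof of Theorem 2. Step 1: pass to two steps.* Take $K=t^2$, and replace $k$ and $\ell$ by $\int t(x,dz)k(z,y)$ and $\int t(x,dz)\ell(z,y)$. The Fisher bound is preserved by convexity. The bounds on the cell masses and on $\int(\ell-k)$ are preserved by averaging. The function $\iota$ is unchanged because $p$ is invariant. So the same bounds on the losses hold almost everywhere, and now

$$\mathcal E(\varphi)=\mathrm{Var}(\varphi)-\mathrm{Var}(t\varphi).$$

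*Step 2: the gap.* Let $\Lambda(v)$ be the infimum of $\mathcal E(\varphi)$ over $\varphi\ge0$ with $\|\varphi\|_2=1$ and $p(\varphi>0)\le v$. For $v=1/2$, the density $f=\varphi^2$ has $\|fp-p\|_{\rm TV}\ge1/2$. Corollary 1 gives $\Delta\ge\gamma$, so $\Lambda(1/2)\ge\gamma/2$.

Any $\varphi\in L^2(p)$ can be shifted to have median zero. Then

$$\mathcal E(\varphi)\ge\mathcal E(\varphi_+)+\mathcal E(\varphi_-)\ge\tfrac\gamma2\|\varphi\|_2^2\ge\tfrac\gamma2\mathrm{Var}(\varphi).$$

This proves (i).

*Step 3: small sets.* Suppose $p(f>0)\le v\le1/16$, and put $u=8v$. With $G$ from Lemma 1, take $b_j=u^{-1}\int G\,dp_j$ in Lemma 2. Its left side is at least

$$\beta\Big(\frac34-\frac{\|G\|_1}8\Big)\ge\frac{5\beta}8-\frac{\sqrt\Delta}{2\delta}.$$

Markov's inequality allows us to apply (5), so its right side is at most

$$3\sqrt\Delta+\frac{3\sqrt\Delta}\delta+\frac{10\sqrt{\epsilon\Delta}}{\delta\,h(u)}.$$

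Thus $\Delta\ge(\beta\delta/40)^2(1+\sqrt\epsilon/h(u))^{-2}$. This quantity is at least $\gamma$, so $D$ is at least half of it. Together with Step 2, we obtain

$$\Lambda(v)\ge c\beta^2\delta^2\min\{1,\log(1/v)/R\}\qquad(v\le1/2). \tag{8}$$

*Step 4: warm starts.* Let $f_0\le B$ be a probability density with respect to $p$. Put $f_i=t^if_0$ and $V_i=\mathrm{Var}(f_i)$, so that $V_0\le B$. If $V_i\ge8$, then $(f_i-V_i/4)_+$ is nonzero on a set of mass at most $4/V_i$. Its squared norm is at least $V_i/2$, because $(f-b)_+^2\ge f^2-2bf$. Hence

$$V_i-V_{i+1}=\mathcal E(f_i)\ge\tfrac12\Lambda(4/V_i)\,V_i .$$

By (8), $z_i=\log(V_i/4)$ decreases by at least $c\beta^2\delta^2\min\{1,z_i/R\}$ per step until $V_i<8$. After that we use (i). So after

$$C\beta^{-2}\delta^{-2}(\log B+R\log R)$$

steps, $V_i\le1/16$ and the total variation error is at most $1/8$.

*Step 5: every start becomes warm.* Return to the one-step $k$ and $\ell$, and fix $x$. On each $U_j$, rescale $\ell(x,\cdot)$ to have $p_j$-mean $\beta$, and set it to zero outside the cells. Call the result $g$. Since $\xi(x)=0$, we have $g\le\ell(x,\cdot)$. Also $\int g=\beta(1-\eta)\ge3\beta/4$.

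Choose $u=\exp(-CR/\beta)$ with $C$ large. By (5) and Cauchy–Schwarz,

$$\int(g-1/u)_+\le\frac{\sqrt{\beta\epsilon}}{h(u)}\le\frac\beta4 .$$

Therefore $\int\min\{k(x,\cdot),1/u\}\ge\beta/2-\gamma/2\ge\beta/4$. Thus $t(x,\cdot)\ge\frac\beta4\nu_x$ for a probability measure $\nu_x\le Bp$, where $B=4/(\beta u)$ and $\log B\le CR/\beta$.

*Step 6: conclude.* The bound $\nu\le Bp$ is preserved by $t$ and by mixtures. After $\lceil12/\beta\rceil$ steps from any state, the law is therefore a mixture giving weight at least $7/8$ to such a measure. Step 4 then gives $\sup_x\|t^{n_*}(x,\cdot)-p\|_{\rm TV}\le1/4$, with $n_*$ as claimed. Twice this supremum is submultiplicative in time (Roberts & Rosenthal, 2004, Prop. 3), which proves (ii). □

## B CONSTRUCTION OF THE EXAMPLES

*Proof of Theorem 3.* Let $b=p(0<\mathrm{dist}(\cdot,A)<\omega)$, and let $\omega\to0$ along a sequence with $b/\omega\to p^+(A)$. Define $\chi(z)=\cos^2(\pi z/2)$ on $[0,1]$, extended by $1$ to the left and by $0$ to the right. Both $\sqrt\chi$ and $\sqrt{1-\chi}$ are $\pi/2$-Lipschitz. For $g\ge0$, let $p_g=gp/\int g$. Then

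$$\mathrm F(p_g\|p)=\frac{4\int\|\nabla\sqrt g\|^2}{\int g}. \tag{9}$$

*Step 1: a slow kernel.* Let $g=\chi(\mathrm{dist}(\cdot,A)/\omega)$ and $Z=\int g$, so that $Z\to p(A)$. Define

$$q(\cdot|x)=g(x)\,p_g+(1-g(x))\,p_{1-g}.$$

This proposal is $p$-reversible, so MH never rejects. By (9) and convexity, its Fisher divergence is at most

$$\epsilon:=\frac{\pi^2b}{\omega^2\min\{Z,1-Z\}}\to\infty .$$

The function $g-Z$ is an eigenfunction with eigenvalue $1-\int g(1-g)/(Z(1-Z))$. Since $\int g(1-g)\le b/4$, the product of ε and the gap has limit superior at most $\pi^2s^2/2<5s^2$. This proves (a).

*Step 2: a reducible kernel.* Let $\sigma=4\,\mathrm{dist}(\cdot,A)/\omega$, $\chi_i=\chi(\sigma-i)$ and $A'=\{\sigma\ge4\}$. Define

$$q(\cdot|x)=\begin{cases}p_{\chi_2},&\sigma(x)<1,\\ p_{\chi_0},&1\le\sigma(x)<2,\\ p_{1-\chi_3},&2\le\sigma(x)\le3,\\ p_{1-\chi_1},&\sigma(x)>3.\end{cases}$$

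For MH, $k(x,y)=\min\{\ell(x,y),\ell(y,x)\}$. Put $E=\{\sigma<2\}$. Suppose $x\in E$, $y\notin E$ and $\ell(x,y)>0$. Then $\sigma(y)<3$, so $\ell(y,x)=0$. Hence the chain never moves between $E$ and $E^c$.

For $x\in E$ and $y\in A$, both $\ell(x,y)$ and $\ell(y,x)$ are at least $1/(p(A)+b)$. With (9), this gives

$$1-\mathrm{acc}(x)\le\frac b{p(A)},\qquad\epsilon(x)\le\frac{16\pi^2b}{\omega^2p(A)}\qquad(x\in E). \tag{10}$$

The same bounds hold on $E^c$ with $A'$ in place of $A$. Let ε be the larger of the two Fisher bounds. Its product with the larger rejection bound tends to $16\pi^2s^2<160s^2$.

The law $\mu=(1+1_E-p(E))\,p\le2p$ is invariant, and $\|\mu-p\|_{\rm TV}=p(E)(1-p(E))$. Averaging (10) and its analogue on $E^c$ gives $\bar\lambda\le Cb$ and $\bar\epsilon\le Cb/\omega^2$ for small $\omega$. Thus $\sqrt{\bar\epsilon\bar\lambda}\le Cs\|\mu-p\|_{\rm TV}$, which proves (b).

Requiring positive proposals does not help. Replacing $q$ by $(1-\vartheta)q+\vartheta p$ preserves (10) and gives a gap of at most $\vartheta$, for any $\vartheta\in(0,1)$.

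*Step 3: the logarithm.* It suffices to take $d=1$, since further coordinates can be resampled exactly. For a large integer $N$ and $0\le i\le N^2$, set $\psi_i(y)=\chi(|Ny-i|)$, except that $\psi_0=1$ on $y\le0$ and $\psi_{N^2}=1$ on $y\ge N$. These functions sum to one, so

$$q(\cdot|x)=\sum_i\psi_i(x)\,p_{\psi_i}$$

is reversible and never rejected. The Gaussian density varies by a bounded factor on each interval $|Ny-i|\le1$. Hence (9) and convexity give $\epsilon(x)\le\epsilon:=CN^2$.

The successive mixture indices $J_0,J_1,\dots$ form a birth-and-death chain. Put $O_i=\int\psi_i\psi_{i+1}$. At an interior index $i$, the drift is $(O_i-O_{i-1})/\int\psi_i$. Translation by $1/N$ gives

$$O_i\ge\big(1-(i+1)/N^2\big)\,O_{i-1}.$$

Since $O_{i-1}\le\int\psi_i$, the drift is at least $-(i+1)/N^2$. This bound is immediate at the two end points.

Start at $x=N$, so that $J_0=N^2$. Iterating the drift bound gives

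$$J_n+1\ge(1-N^{-2})^nN^2+M_n,$$

where $M_n$ is a weighted sum of martingale differences with $\mathbb EM_n^2\le\sum_{i\ge0}(1-N^{-2})^{2i}\le N^2$. For $n=\lfloor\frac12N^2\log N\rfloor$, the first term is $(1+o(1))N^{3/2}$. The state at time $n+1$ is at least $(J_n-1)/N$ whenever $J_n\ge1$. By Chebyshev's inequality, it exceeds $\sqrt N/2$ with probability tending to one. Its distance from $p$ therefore tends to one, which proves (c). □
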